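# Dispersion in adversarial regularized learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite zero-sum network with an interior equilibrium, regularized learning is Poincaré recurrent. We ask what is left of these cycles when the network is large. For Matching Pennies on an infinite regular tree of degree at least three, we show that every trajectory of finite energy converges to the mixed equilibrium. For localized initial conditions of any size, the rate is $t^{-3/2}$, and this exponent is sharp. The result covers multiplicative weights and a class of other regularizers, which may vary from player to player. On a large random regular graph recurrence holds, but every trajectory of bounded energy is an approximate equilibrium for all but a vanishing fraction of the time. Finally, every finite zero-sum polymatrix game extends to an infinite one in which plain multiplicative weights converges to an equilibrium of the original game. The extension depends only on the action sets and a bound on the payoffs.

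## 1. Introduction

Regularization is the standard route to low regret in online decision making, and "Follow the Regularized Leader" (FoReL) is its basic form. When all players of a zero-sum game use it, their time-averaged strategies approach equilibrium. Their day-to-day strategies behave differently. Extending work of Piliouras and Shamma [25], Mertikopoulos, Papadimitriou and Piliouras [21] proved that continuous-time FoReL is Poincaré recurrent in every finite zero-sum polymatrix game with an interior equilibrium.

Later work has reinforced this picture. The dynamics are Hamiltonian [3] and, in the language of control theory, lossless [7]. Recurrence extends to periodic zero-sum games [10] and to harmonic games [18], and a fully mixed equilibrium of a finite game is never asymptotically stable [11]. Accordingly, convergence is usually obtained by changing the algorithm, through optimism [9], a modified reward [24], or exploration [19, 13].

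The proof of recurrence uses a conserved energy, which measures the total distance of the players from equilibrium. Only the total is conserved, and neighbors exchange energy all the time. In a two-player game it can only go back and forth, but in a large network it could spread until no player holds a noticeable share. This suggests two questions:

> *Do the cycles of regularized learning survive in a large network?*
>
> *Can additional competitors make an unmodified learning algorithm converge?*

The answer is not automatic. Nonlinear Hamiltonian lattices often have localized periodic orbits that keep their energy in place forever, and linearizing at the equilibrium says nothing about large deviations.

### Our results

We show that competition alone can remove the cycles, in three settings.

- **Infinite trees.** For Matching Pennies on the $d$-regular tree, $d\ge3$, every trajectory of finite energy converges to the mixed equilibrium, uniformly over the players (Theorem 4.1). If finitely many players start at arbitrary interior strategies and the rest at equilibrium, the rate is $O(t^{-3/2})$. This is sharp, and faster than the $O(1/t)$ that regret bounds give for time averages. Convergence persists for discrete-time multiplicative weights with decreasing steps (Corollary 4.3).
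- **Large finite networks.** On a random $d$-regular graph with $n$ players, a trajectory of bounded energy is within $\varepsilon$ of equilibrium for all but an $O(1/\log n)$ fraction of the time (Theorem 4.5). The returns guaranteed by [21] take place, but they are rare.
- **Arbitrary games.** We attach to each player of a finite zero-sum polymatrix game a fixed infinite network of further opponents. If everyone runs multiplicative weights, the original players converge to a Nash equilibrium of the original game (Theorem 4.6). No interior equilibrium is required.

Unlike recurrence, this behavior depends on the regularizers. Finitely many slightly faster learners can trap energy and bring the cycles back (Proposition 4.4).

Our main tool is a quantity that is bounded by the energy and strictly decreasing. Its leading term is the energy current along a fixed orientation of the tree. This is an estimate of Morawetz type [22]. For the linearized dynamics, monotonicity of the current reflects the hyponormality of the shift on a directed tree [14]. What is new is that the nonlinear terms of FoReL have the same sign, at every amplitude. A correction term in the style of hypocoercivity [29] then controls all players at once.

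The closest earlier results concern waves. On the path ($d=2$), multiplicative weights is the integrable discrete mKdV equation [1], whose asymptotics for decaying data are known by inverse scattering [6]. On trees, we use the linear dispersive estimate of Jamal Eddine [15] to obtain the rate. That paper also states a large-data scattering theorem for on-site nonlinearities, but its argument presupposes a global space-time bound, which is the main thing to be proved here. The lack of Morawetz estimates is a recognized obstacle to large-data results on lattices [30, Remark 5.9]. For Theorem 4.6 we borrow the classical idea that an infinite lossless medium can act as friction [17, 12, 26]. In those works the medium is linear, whereas ours consists of learners.

## 2. Definitions from game theory

### 2.1. Zero-sum polymatrix games

The players $i\in\mathcal N$ are the vertices of a graph $\mathcal G$, and each edge carries a two-player zero-sum game [5]. Player $i$ uses one mixed strategy $p_i\in\Delta(\mathcal A_i)$ against all neighbors and collects the sum of the payoffs. Write $v_{i\alpha}(p)$ for the payoff of action $\alpha$, and $u_i(p)=\langle v_i(p),p_i\rangle$. The *Nash gap* is
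$$\operatorname{Gap}(p)=\sup_{i,\alpha}\,[v_{i\alpha}(p)-u_i(p)],$$
and $p$ is a Nash equilibrium if its gap is zero. These definitions make sense on any countable graph of bounded degree.

In a finite game, $v(p)=Mp$ for a skew-symmetric matrix $M$. Hence $\sum_iu_i=0$, and $p^*$ is an equilibrium if and only if $\langle p,Mp^*\rangle\le0$ for all profiles $p$.

### 2.2. Matching Pennies on a graph

Let $\mathcal G$ be $d$-regular with $d\ge3$, and put $q=d-1$. Each player chooses a sign, and we describe a mixed strategy by its mean $x_i\in[-1,1]$, the player's *bias*. On each edge one player wants to match and the other to mismatch. We record these roles, which are arbitrary, by $a_{ij}=-a_{ji}\in\{\pm1\}$. Then
$$u_i(x)=x_i(Ax)_i,\qquad (Ax)_i=\sum_{j\sim i}a_{ij}x_j .$$
The profile $x=0$ is an interior equilibrium, and $\operatorname{Gap}(x)\le2d\|x\|_\infty$. We write $\|\cdot\|_r$ for the norm of $\ell^r(\mathcal N)$. The operator $A$ has norm at most $d$ on each of these spaces.

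## 3. Regularized learning on a network

Under FoReL, each player maximizes cumulative payoff minus a convex penalty $h_i$. With two actions, this reads
$$\dot y_i=(Ax)_i,\qquad x_i=Q_i(y_i)=\operatorname*{arg\,max}_{x\in[-1,1]}\{y_ix-h_i(x)\},\tag{FoReL}$$
where $y_i$ is half the difference between the two scores. We make two assumptions.

**(H1)** Each $h_i$ is continuous on $[-1,1]$ and $C^2$ on $(-1,1)$, with $h_i''>0$, $h_i(0)=h_i'(0)=0$, and $|h_i'|\to\infty$ at $\pm1$.

**(H2)** There are constants $0<\kappa_-\le\kappa_+<q\kappa_-$ such that every $g_i=1/h_i''$ satisfies
$$1-\kappa_+x^2\le g_i(x)\le1-\kappa_-x^2 .$$

The biases then evolve by
$$\dot x_i=g_i(x_i)(Ax)_i.\tag{3.1}$$
So (H2) says that all players are equally responsive at equilibrium and less responsive away from it. Multiplicative weights (MW) has $Q_i=\tanh$ and $g_i=1-x^2$, and qualifies for every $d\ge3$. So does any mixture of Tsallis entropies with exponents in $[1/2,1]$ (Appendix A). Unless stated otherwise, $C$ denotes a constant depending only on $d$ and $\kappa_\pm$.

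The *energy* is the constant of motion of [21],
$$G(y)=\sum_ih_i^*(y_i),$$
where $h_i^*$ is the convex conjugate of $h_i$. For MW it is the total Kullback–Leibler divergence $-\frac12\sum_i\log(1-x_i^2)$.

**Lemma 3.1.** *We have $x_i^2\le2h_i^*(y_i)\le y_i^2$. The energy is finite if and only if $x\in\ell^2$. For such initial data, (FoReL) has a unique global solution in $\ell^2$, and its energy $E=G(y(t))$ is constant. In particular, $\|x(t)\|_2^2\le2E$.*

*Proof.* We have $Q_i(0)=0$, $0<Q_i'\le1$ and $h_i^*(y)=\int_0^yQ_i$. Comparing the integrand with $Q_iQ_i'$ and with the identity gives the inequalities. By (H2), $|y_i|\le2|x_i|$ whenever $\kappa_+x_i^2\le1/2$, so $x\in\ell^2$ implies $y\in\ell^2$. The field $y\mapsto AQ(y)$ is globally Lipschitz on $\ell^2$. Finally,
$$\frac{d}{dt}h_i^*(y_i)=\sum_{j\sim i}a_{ij}x_ix_j,\tag{3.2}$$
and the sum over $i$ vanishes. ∎

Here and below, termwise differentiation is legitimate: $x(t)$ is continuous in $\ell^2$, so the differentiated series converge locally uniformly in $t$.

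## 4. Dispersion in adversarial regularized learning

### 4.1. Infinite trees

On a tree, conservation of energy is compatible with convergence.

**Theorem 4.1.** *Let $\mathcal G$ be the infinite $d$-regular tree, $d\ge3$, and assume (H1) and (H2). Every trajectory of (FoReL) with finite energy $E$ satisfies*
$$\int_0^\infty\|x(t)\|_4^4\,dt\le CE\qquad\text{and}\qquad\|x(t)\|_\infty\le\|x(t)\|_4\to0 .$$
*If $x(0)\in\ell^{4/3}$, then $\|x(t)\|_4=O(t^{-3/2})$. Moreover, for every player $o$ there is a finitely supported $x(0)$ with $\limsup_{t\to\infty}t^{3/2}|x_o(t)|>0$.*

The proof has three steps.

1. We direct the edges so that every player has one parent and $q$ children. The energy current along this orientation is monotone. Its derivative controls the differences between siblings and the products of neighboring biases.
2. These terms miss a family of equally biased siblings whose parent is unbiased. Such a family forces its parent to move, and a quartic correction records this. The result is the space-time bound, and hence convergence.
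3. Once all biases are small, the linear dispersive estimate gives the rate.

We carry out the first two steps in a localized form that also applies to finite graphs.

An *orientation of* $U\subseteq\mathcal N$ directs all edges meeting $U$ so that each $i\in U$ has exactly one incoming edge. That edge comes from the *parent* $\pi(i)$, and the other $q$ neighbors form the set $\operatorname{ch}(i)$ of *children*. A *$\delta$-cutoff* is a function $\varphi\colon\mathcal N\to[0,1]$ such that $|\varphi_i-\varphi_j|\le\delta$ on edges and $U$ contains all players within distance $2$ of $\operatorname{supp}\varphi$. For $i\in U$, set
$$\xi_i=a_{\pi(i)i}\,x_i,\qquad Z_i=a_{\pi(i)i}\,x_{\pi(i)},\qquad S_i=\sum_{c\in\operatorname{ch}(i)}a_{ic}x_c,$$
so that $(Ax)_i=S_i-Z_i$.

**Lemma 4.2.** *There is $K=K(d,\kappa_\pm)$ with the following property. For any $d$-regular graph, any oriented set $U$ and any $\delta$-cutoff $\varphi$, the function*
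$$L(x)=\sum_i\varphi_i\,(Kx_i-x_i^3)\,Z_i$$
*satisfies $|L(x)|\le C\|x\|_2^2$ and, along (3.1),*
$$\dot L\le-\frac12\sum_i\varphi_ix_i^4+C\delta\|x\|_2^2 .$$

*Proof.* The bound on $|L|$ is immediate. Write $\approx$, $\preceq$ and $\succeq$ for relations that hold up to $C\delta\|x\|_2^2$. Every summand below contains at least two biases of nearby players, and $|x_i|\le1$. Moving the weight $\varphi$ by at most two edges therefore produces only an error of this size.

Define
$$V_i=\sum_{\{c,c'\}\subseteq\operatorname{ch}(i)}(\xi_c-\xi_{c'})^2=q\sum_{c\in\operatorname{ch}(i)}x_c^2-S_i^2,$$
$$V=\sum_i\varphi_iV_i,\qquad W=\sum_c\varphi_c\,x_c^2x_{\pi(c)}^2 .$$
Write $g_i=g_i(x_i)=1-\kappa_ix_i^2$, where $\kappa_i\in[\kappa_-,\kappa_+]$ may depend on $x_i$.

*Step 1: the current.* Let $P_1=\sum_i\varphi_ix_iZ_i$. Collecting the coefficient of each $\dot x_i$ gives
$$\begin{aligned}
\dot P_1&\approx\sum_i\varphi_i\dot x_i(S_i+Z_i)=\sum_i\varphi_ig_i(S_i^2-Z_i^2)\\
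&\approx-\sum_i\varphi_ig_iV_i+\sum_c\varphi_c\big[q\,g_{\pi(c)}x_c^2-g_c\,x_{\pi(c)}^2\big].
\end{aligned}$$
The bracket equals
$$qx_c^2-x_{\pi(c)}^2-(q\kappa_{\pi(c)}-\kappa_c)\,x_c^2x_{\pi(c)}^2 .$$
Each player has $q$ children, so $\sum_c\varphi_cx_{\pi(c)}^2\approx q\sum_i\varphi_ix_i^2$ and the quadratic terms cancel. With $\gamma=q\kappa_--\kappa_+>0$, we obtain
$$\dot P_1\preceq-\sum_i\varphi_ig_iV_i-\gamma W .$$
Since $V_i\le q\sum_{c\in\operatorname{ch}(i)}x_c^2$, we also have $V\preceq\sum_i\varphi_ig_iV_i+q\kappa_+W$. Hence
$$\dot P_1\preceq-\gamma_0(V+W),\qquad\gamma_0=\min\Big\{1,\frac{\gamma}{1+q\kappa_+}\Big\}.\tag{4.1}$$

*Step 2: the correction.* Let $P_3=\sum_c\varphi_cx_c^3Z_c=\sum_c\varphi_c\xi_c^3x_{\pi(c)}$. Then
$$\dot P_3=\sum_c\varphi_c\,\xi_c^3\,g_{\pi(c)}\,(S_{\pi(c)}-Z_{\pi(c)})+3\sum_c\varphi_c\,x_c^2Z_c\dot x_c .$$
We have $|x_c^2Z_c\dot x_c|\le\frac12\sum_{j\sim c}(x_c^2x_{\pi(c)}^2+x_c^2x_j^2)$, so the second sum is $\succeq-CW$. Replacing $g_{\pi(c)}$ by $1$ in the first sum changes it by at most $d\kappa_+W$. Thus
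$$\dot P_3\succeq\sum_i\varphi_iS_i\sum_{c\in\operatorname{ch}(i)}\xi_c^3-\sum_c\varphi_c|x_c|^3|x_{\pi(\pi(c))}|-CW.\tag{4.2}$$
For the first term, summing over the children of $i$,
$$S_i\sum_c\xi_c^3=q\sum_c x_c^4-\sum_{\{c,c'\}}(\xi_c-\xi_{c'})(\xi_c^3-\xi_{c'}^3)\ge q\sum_cx_c^4-3V_i .$$
For the second, Young's inequality gives $a^3b\le\frac34q^{1/2}a^4+\frac14q^{-3/2}b^4$ for $a,b\ge0$. Each player has $q^2$ grandchildren, so the second sum in (4.2) is $\preceq\sqrt q\sum_i\varphi_ix_i^4$. Therefore, for some $C_0=C_0(d,\kappa_\pm)$,
$$\dot P_3\succeq(q-\sqrt q)\sum_i\varphi_ix_i^4-C_0(V+W).\tag{4.3}$$

Take $K=C_0/\gamma_0$. Since $L=KP_1-P_3$ and $q-\sqrt q\ge2-\sqrt2>\frac12$, the lemma follows from (4.1) and (4.3). ∎

*Proof of Theorem 4.1.* Fix an end of the tree, and let $\pi(i)$ be the neighbor of $i$ in the direction of that end. This orients all of $\mathcal N$, so Lemma 4.2 applies with $\varphi\equiv1$ and $\delta=0$. Since $|L|\le CE$, integration gives the space-time bound. The function $\rho(t)=\|x(t)\|_4$ is Lipschitz, because $\|\dot x\|_2\le d\sqrt{2E}$. Hence $\rho(t)\to0$ by Lemma D.1.

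For the rate, write (3.1) as $\dot x=Ax+F$, where $|F_i|\le\kappa_+x_i^2|(Ax)_i|$. Hölder's inequality gives $\|F\|_{4/3}\le d\kappa_+\rho^3$. By Duhamel's formula and the dispersive estimate (B.1),
$$\|x(t)-e^{tA}x(0)\|_4\le C\int_0^t(1+t-s)^{-3/2}\rho(s)^3\,ds.\tag{4.4}$$
Let $m(t)=\sup_{s\le t}(1+s)^{3/2}\rho(s)$. Since $\int_0^t(1+t-s)^{-3/2}(1+s)^{-3/2}ds\le C(1+t)^{-3/2}$, there is a constant $C_1$ with
$$m(t)\le C_1\|x(0)\|_{4/3}+C_1\sup_{s\le t}(1+s)^{3/2}\rho(s)^3.\tag{4.5}$$
Choose $t_0$ such that $C_1\rho^2\le\frac12$ on $[t_0,\infty)$. The last term of (4.5) is then at most $C_1m(t_0)^3+\frac12m(t)$, so $m$ is bounded.

For sharpness, let $x_o(0)=\varepsilon$ be small and let all other biases be zero. Then $\rho^2\le2E\le4\varepsilon^2$ at all times, and (4.5) gives $m\le2C_1\varepsilon$. By (4.4),
$$|x_o(t)-\varepsilon\,(e^{tA})_{oo}|\le C\varepsilon^3(1+t)^{-3/2}.$$
By (B.2), $\limsup t^{3/2}|(e^{tA})_{oo}|>0$. The claim follows for small enough $\varepsilon$. ∎

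*Remark.* Finiteness of the energy cannot simply be dropped. Relabel actions so that the players at even distance from a root are the matchers. Under MW, profiles that are constant on each parity class follow the periodic orbits of two-player Matching Pennies.

In finite zero-sum games, discrete-time MW moves away from an interior equilibrium [2]. On the tree it inherits the convergence of the flow.

**Corollary 4.3.** *On the $d$-regular tree, $d\ge3$, let $y^{k+1}=y^k+\eta_kAx^k$ and $x^k=\tanh y^k$, with $0<\eta_k\le1$ and finite initial energy $E$. Then*
$$\sum_{k<T}\eta_k\|x^k\|_4^4\le CE\exp\Big(C\sum_{k<T}\eta_k^2\Big).$$
*If $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$, then $\|x^k\|_4\to0$.*

Assumption (H2) forces all players to have the same value of $h_i''(0)$. Approximate equality is not enough.

**Proposition 4.4.** *For every $\eta>1$ there is a finite set of players on the $d$-regular tree with the following property. If these players run MW at rate $\eta$ and all others at rate $1$, there are nonconstant periodic trajectories of arbitrarily small energy. If $\eta>2-2/d$, a single player suffices.*

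Both statements, and the two theorems below, are proved in Appendix C.

### 4.2. Large finite networks

A finite $d$-regular graph has more edges than vertices, so it has no global orientation of the kind used above. This is as it must be, since the dynamics are recurrent there [21, Theorem 4.4]. However, a ball containing at most one cycle can be oriented, and Lemma 4.2 then loses only a term inversely proportional to the radius.

**Theorem 4.5.** *Let $\mathcal G$ be a finite $d$-regular graph, $d\ge3$, in which every ball of integer radius $R\ge1$ induces at most one cycle. Assume (H1) and (H2). Then every trajectory of energy $E$ satisfies, for all $T,\varepsilon>0$,*
$$\max_i\frac1T\int_0^Tx_i(t)^4\,dt\le CE\Big(\frac1T+\frac1R\Big),$$
$$\frac1T\,\big|\{t\in[0,T]:\|x(t)\|_\infty\ge\varepsilon\}\big|\le\frac{CE^3}{\varepsilon^8}\Big(\frac1T+\frac1R\Big).$$

A uniformly random $d$-regular graph on $n$ vertices satisfies the hypothesis with $R=\lfloor\frac15\log_{d-1}n\rfloor$, with probability tending to one [20, Lemma 2.1]. For fixed $E$ and $\varepsilon$, the long-run fraction of time at which some player has bias at least $\varepsilon$ is therefore $O(1/\log n)$. The bound holds for every trajectory and for arbitrarily large $T$, long after the disturbance has crossed the whole network. It can be read as a nonlinear counterpart of eigenvector delocalization on graphs with few short cycles [4].

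### 4.3. Arbitrary zero-sum polymatrix games

Let $\Gamma$ be any finite zero-sum polymatrix game, scaled so that the entries of $M$ lie in $[-1,1]$. For $\lambda>0$ and $N\in\{1,2,\dots,\infty\}$, we extend it to a zero-sum polymatrix game $\Gamma_{\lambda,N}$ as follows.

- Each player $i$ gets a *twin* with the same action set. We denote the twin's mixed strategy by $w_i$.
- Each pair $(i,\alpha)$ with $\alpha\in\mathcal A_i$ gets a path of $N$ sign-choosing players, with biases $s_{n,i\alpha}$ for $0\le n<N$. Consecutive players play Matching Pennies for stakes $\lambda$, and the one with the lower index is the matcher.
- The first player of that path pays its sign to $i$ whenever $i$ plays $\alpha$. It receives its sign from the twin whenever the twin plays $\alpha$.

The added players and payoffs do not involve $M$. Everyone runs MW at unit rate, that is, the replicator dynamics. We call an initial condition *admissible* if all strategies are interior and the path biases are square-summable. The uniform profile is an example.

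**Theorem 4.6.** *There is $\lambda_0$, depending only on the number of players and the sizes of their action sets, such that the following holds for all $\lambda\ge\lambda_0$ and all $\Gamma$ as above.*

*(a) In $\Gamma_{\lambda,\infty}$, from every admissible initial condition, the profile $p(t)$ of the original players converges to a Nash equilibrium of $\Gamma$. The twins converge to the same profile, and every path bias tends to $0$.*

*(b) If $\Gamma$ has an interior equilibrium $p^*$ and $N<\infty$, then every interior trajectory of $\Gamma_{\lambda,N}$ satisfies*
$$\frac1T\int_0^T\operatorname{Gap}_\Gamma(p(t))^2\,dt\le C'\Big(\frac1T+\frac1N\Big).$$
*Here $C'$ depends only on $\Gamma$, $p^*$, $\lambda$ and a bound on the initial Kullback–Leibler divergence from $(p^*,p^*,0)$.*

In (b), the profile $(p^*,p^*,0)$ is an interior equilibrium of a finite game, so these dynamics are again recurrent.

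Informally, the paths carry energy away whenever a player and its twin disagree. The twin serves as a moving reference point, much as in anticipatory learning [27] and reward transformation [24]. The difference is that here no learning rule is modified.

## 5. Conclusions

Recurrence guarantees that a trajectory returns, but not that it spends much time away from equilibrium. In the networks studied here it does not: the energy spreads over many players, and on an infinite tree it never comes back. Last-iterate convergence can thus result from the structure of the competition, with no dissipation in the algorithm.

Several cases remain open. Our proof on trees does not cover the Euclidean regularizer or edge games with more than two actions. It also uses the fact that each player has a single parent, so it does not apply to the lattices $\mathbb Z^k$, $k\ge2$.

## Appendix A. Examples of admissible regularizers

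**Example A.1 (Multiplicative weights).** For $h(x)=\frac12[(1+x)\log(1+x)+(1-x)\log(1-x)]$ we have $g=1-x^2$, so $\kappa_-=\kappa_+=1$.

**Example A.2 (Tsallis entropies).** For $0<\beta<1$, let
$$h(x)=\frac{2-(1+x)^\beta-(1-x)^\beta}{2\beta(1-\beta)} .$$
Then $h''(x)=\frac12[(1+x)^{\beta-2}+(1-x)^{\beta-2}]=\sum_kc_kx^{2k}$, where $c_0=1$ and
$$\frac{c_{k+1}}{c_k}=\Big(1+\frac{1-\beta}{2k+1}\Big)\Big(1+\frac{1-\beta}{2k+2}\Big)\in[1,c_1].$$
Hence $1\le c_k\le c_1^k$, which gives $1-c_1x^2\le g(x)\le1-x^2$ with $c_1=(2-\beta)(3-\beta)/2$. If $\beta\ge\frac12$, then $c_1\le\frac{15}8<2$. So (H2) holds for all $d\ge3$, even when each player has a different exponent in $[\frac12,1]$, with $\beta=1$ standing for MW. For $d\ge4$, it is enough that the exponents be bounded away from $0$.

## Appendix B. Linear dispersion and bifurcation

**Dispersion on the tree.** Let $B$ be the adjacency operator of the $d$-regular tree. Since there are no cycles, we can choose complex numbers $\omega_j$ of modulus one with $\omega_k=\mathrm i\,a_{jk}\omega_j$ on every edge. Conjugation by $\operatorname{diag}(\omega_j)$ turns $A$ into $\mathrm iB$, and it preserves diagonal entries and all $\ell^r$ norms. The dispersive estimate for $e^{\mathrm itB}$ [15, Theorem 3.4] therefore gives
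$$\|e^{tA}z\|_4\le C(1+|t|)^{-3/2}\|z\|_{4/3}.\tag{B.1}$$
The spectrum of $B$ is $[-2\sqrt q,2\sqrt q]$, and its spectral measure at a vertex is Kesten's law [16]. Hence
$$(e^{tA})_{oo}=\int_{-2\sqrt q}^{2\sqrt q}e^{\mathrm it\mu}\,\frac{d\sqrt{4q-\mu^2}}{2\pi(d^2-\mu^2)}\,d\mu=c_d\,t^{-3/2}\cos\Big(2\sqrt q\,t-\frac{3\pi}4\Big)+o(t^{-3/2})\tag{B.2}$$
with $c_d>0$, by the standard endpoint expansion of a Fourier integral.

**The Crandall–Rabinowitz theorem [8].** Let $X,Y$ be Banach spaces and let $\mathcal F\colon\mathbb R\times X\to Y$ be smooth, with $\mathcal F(\omega,0)=0$ for all $\omega$. Suppose that $\partial_z\mathcal F(\omega_0,0)$ has kernel spanned by some $z_0\ne0$, and closed range of codimension one that does not contain $\partial_\omega\partial_z\mathcal F(\omega_0,0)z_0$. Then $\mathcal F$ has zeros $(\omega,z)$ with $z\ne0$ arbitrarily close to $(\omega_0,0)$.

## Appendix C. Technical proofs

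### Proof of Corollary 4.3

Since $(h^*)''\le1$ and $\langle x,Ax\rangle=0$,
$$G(y^{k+1})\le G(y^k)+\tfrac12\eta_k^2\|Ax^k\|_2^2\le(1+d^2\eta_k^2)\,G(y^k).$$
Take $L$ from Lemma 4.2 with $\varphi\equiv1$. Its gradient vanishes at $0$ and is $C$-Lipschitz on $\ell^2\cap[-1,1]^{\mathcal N}$. By Taylor's formula, $x^{k+1}-x^k$ differs from $\eta_k$ times the field (3.1) by at most $C\eta_k^2\|x^k\|_2$ in $\ell^2$. Hence
$$L(x^{k+1})\le L(x^k)-\tfrac12\eta_k\|x^k\|_4^4+C\eta_k^2G(y^k),$$
and summation gives the first claim.

Under the step-size conditions, $\rho_k=\|x^k\|_4$ satisfies $|\rho_{k+1}-\rho_k|\le C_2\eta_k$ for some finite $C_2$. Suppose $\rho_k\ge2\varepsilon$. Then $\rho$ stays at least $\varepsilon$ until the subsequent steps sum to more than $\varepsilon/C_2$, so $\sum_{j\ge k}\eta_j\rho_j^4\ge\varepsilon^5/C_2$. The series converges, so this can happen for only finitely many $k$. ∎

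### Proof of Proposition 4.4

Let $D$ be the diagonal matrix of rates, so that the dynamics are $\dot z=DA\tanh z$ with $x=\tanh z$. Let $\omega_0$ be the top of the spectrum of $\tilde B=D^{1/2}BD^{1/2}$, an operator similar to $DB$.

We first arrange that $\omega_0>2\sqrt q$. Choose a finitely supported unit vector $\psi$ with $\eta\langle\psi,B\psi\rangle>2\sqrt q$, and give rate $\eta$ to its support. If $\eta d>2q$, we may instead give rate $\eta$ to one player $o$. Indeed, with $\theta=(\eta d-q)^{-1/2}<q^{-1/2}$, the vector $(\theta^{\operatorname{dist}(o,i)})_i$ lies in $\ell^2$ and is an eigenvector of $DB$ with eigenvalue $\theta^{-1}+q\theta>2\sqrt q$.

Since $\tilde B-B$ has finite rank, $\omega_0$ is an isolated eigenvalue. The entries of $\tilde B$ are nonnegative and the tree is connected, so $\omega_0$ is simple and equals $\|\tilde B\|$.

Relabel actions so that the players of one parity class, called even, are the matchers. Let $X$ consist of all $z\in H^1(\mathbb R/2\pi\mathbb Z;\ell^2)$ with $z(t+\pi)=-z(t)$ such that $z_i$ is an even function for even $i$ and an odd function for odd $i$. Define $Y\subset L^2(\mathbb R/2\pi\mathbb Z;\ell^2)$ in the same way with the parities exchanged. Then
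$$\mathcal F(\omega,z)=\omega z'-DA\tanh z$$
is a smooth map $\mathbb R\times X\to Y$.

The Fourier modes of $X$ have $k\geq1$ odd and a coefficient vector $c\in\ell^2$, with $z_i=c_i\cos kt$ for even $i$ and $z_i=-c_i\sin kt$ for odd $i$. Use $-\sin kt$ and $-\cos kt$ as the corresponding basis functions of $Y$. On the $k$th mode, $\partial_z\mathcal F(\omega,0)$ then acts as $k\omega-DB$.

At $\omega=\omega_0$ and $k\ge3$, this operator is invertible, with inverse of norm $O(1/k)$. For $k=1$ it has a one-dimensional kernel and a closed range complementary to that kernel, because it is similar to $\omega_0-\tilde B$. Its $\omega$-derivative is the identity. The Crandall–Rabinowitz theorem now yields small nonzero periodic solutions $z(\omega t)$. They are nonconstant because $z(t+\pi)=-z(t)$. ∎

### Proof of Theorem 4.5

For the second estimate we may assume $\varepsilon<1$ and $E\ge\varepsilon^2/2$, since otherwise the set in question is empty. Both estimates are then trivial for $R<8$. So let $R\ge8$ and $r=\lfloor R/8\rfloor$.

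Fix a player $o$ and consider the subgraph induced on the ball $\mathbb B(o,R)$. If it contains a cycle, direct the cycle cyclically and all other edges away from it. Otherwise it is a finite tree, whose leaves are at distance $R$ from $o$, and we direct all edges away from one leaf. In both cases we obtain an orientation of $U=\mathbb B(o,R-1)$.

The function $\varphi_j=\max\{0,1-\operatorname{dist}(o,j)/(R-2)\}$ is a $\frac1{R-2}$-cutoff, and it is at least $\frac12$ on $\mathbb B(o,2r)$. By Lemma 4.2, for every time interval $I$,
$$\int_I\sum_{j\in\mathbb B(o,2r)}x_j^4\,dt\le CE\Big(1+\frac{|I|}R\Big).\tag{C.1}$$
This proves the first estimate.

For the second, define the local energy
$$E_i(t)=\sum_j\max\{0,1-\operatorname{dist}(i,j)/r\}\,h_j^*(y_j(t)).$$
Grouping (3.2) by edges gives $|\dot E_i|\le\frac d{2r}\|x\|_2^2\le dE/r$. Put $\theta=\varepsilon^2/4$ and $\tau=\theta r/(dE)\le R$, and let $I=[t_0,t_0+\tau]$.

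If $|x_i(t)|\ge\varepsilon$ for some $t\in I$, then $E_i(t)\ge2\theta$, so $i$ belongs to $\mathcal H=\{j:E_j(t_0)\ge\theta\}$. Choose a maximal subset of $\mathcal H$ whose points are at mutual distance greater than $2r$. Their $r$-balls are disjoint, so there are at most $E/\theta$ of them, and their $2r$-balls cover $\mathcal H$. Summing (C.1) over these points gives
$$\varepsilon^4\,\big|\{t\in I:\|x(t)\|_\infty\ge\varepsilon\}\big|\le CE^2/\varepsilon^2 .$$
Now cover $[0,T]$ by at most $1+T/\tau$ such intervals. The fraction of time to be estimated is at most
$$\frac{CE^2}{\varepsilon^6}\Big(\frac1T+\frac E{\varepsilon^2R}\Big),$$
and the claim follows from $1\le2E/\varepsilon^2$. ∎

### Proof of Theorem 4.6

Regard $p$, $w$ and each $s_n$ as vectors indexed by the pairs $(i,\alpha)$, with Euclidean norm $|\cdot|$ and coordinatewise products. Put
$$b=s_0,\qquad\zeta=p-w,\qquad s_{-1}=\zeta/\lambda,$$
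and set $s_N=0$ if $N$ is finite. Let $H(p)$ be the block-diagonal matrix with blocks $\operatorname{diag}(p_i)-p_ip_i^\top$. The dynamics are
$$\dot p=H(p)(Mp+b),\qquad\dot w=-H(w)b,\qquad\dot s_n=\lambda(1-s_n^2)(s_{n+1}-s_{n-1})\quad(0\le n<N).\tag{C.2}$$
In score variables the field is globally Lipschitz on $\ell^2$, so admissible solutions exist for all time.

The quadratic form of each block of $H(p)$ is a variance, which is at most a quarter of the squared range. Hence $\|H(p)\|\le\frac12$. Let $f=f(p)=H(p)Mp$ be the replicator field of $\Gamma$. It has a Lipschitz constant $\Lambda\ge1$ that depends only on the numbers of players and actions. We set $\lambda_0=3\Lambda$. From (C.2),
$$|\dot\zeta-f|\le|b|,\qquad|\dot f|\le\Lambda(|f|+|b|).\tag{C.3}$$

*Step 1: energy.* For a profile $z$ of $\Gamma$, let
$$G_z=\sum_i\big[\mathrm{KL}(z_i\|p_i)+\mathrm{KL}(z_i\|w_i)\big]-\frac12\sum_{n\ge0}\sum_{i,\alpha}\log(1-s_{n,i\alpha}^2)\ \ge0 .$$
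The path terms telescope, so
$$\dot G_z=\langle p-z,Mp+b\rangle-\langle w-z,b\rangle-\langle\zeta,b\rangle=\langle p,Mz\rangle=\sum_{i,\alpha}p_{i\alpha}\,[v_{i\alpha}(z)-u_i(z)].\tag{C.4}$$
If $z$ is an equilibrium, $G_z$ is nonincreasing. Hence $\sum_{n\ge-1}|s_n|^2$ is bounded uniformly in time, by a constant with the dependence allowed for $C'$. The same dependence applies to the $O(\cdot)$ terms below.

*Step 2: a monotone quantity.* Let $\varphi_n=1-n/N$, with $\varphi_n\equiv1$ if $N=\infty$, and define
$$\Phi=\lambda\sum_{0\le n<N}\varphi_n\langle s_{n-1},s_n\rangle,\qquad J_n=|s_n|^2+|s_{n-1}|^2-|s_ns_{n-1}|^2 .$$
By (C.2), $\langle\dot s_n,s_{n+1}+s_{n-1}\rangle=\lambda(J_{n+1}-J_n)$. This is a local conservation law of the discrete mKdV lattice [1]. Summation by parts gives
$$\dot\Phi=\langle\dot\zeta,b\rangle+\lambda^2\sum_{0\le n<N}\varphi_n(J_{n+1}-J_n)+O(1/N)=\langle\dot\zeta,b\rangle-\lambda^2J_0+O(1/N).$$
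Since $|\zeta_{i\alpha}|\le1$, we have $\lambda^2J_0\ge(\lambda^2-1)|b|^2+|\zeta|^2$. With (C.3), this yields
$$\dot\Phi\le|f||b|-(\lambda^2-2)|b|^2-|\zeta|^2+O(1/N).$$
Also by (C.3),
$$\frac d{dt}\langle f,\zeta\rangle\ge|f|^2-|f||b|-\Lambda(|f|+|b|)|\zeta|\ge\tfrac12|f|^2-2|b|^2-2\Lambda^2|\zeta|^2 .$$
Let $\Psi=4\Lambda^2\Phi-\langle f,\zeta\rangle$, and use $4\Lambda^2|f||b|\le\frac14|f|^2+16\Lambda^4|b|^2$. The resulting coefficient of $|b|^2$ in the bound for $\dot\Psi$ is $16\Lambda^4+8\Lambda^2+2-4\Lambda^2\lambda^2$, which is at most $-1$ for $\lambda\ge3\Lambda$. Hence
$$\dot\Psi\le-\tfrac14|f|^2-|\zeta|^2-|b|^2+O(1/N).$$
By Step 1, $\Psi$ is bounded, so
$$\int_0^T\big(|f|^2+|\zeta|^2+|b|^2\big)\,dt=O(1+T/N).\tag{C.5}$$

*Step 3: proof of (b).* Since $p^*$ is interior, the bound on $G_{p^*}$ keeps every $p_{i\alpha}$ above a positive constant. As $f_{i\alpha}=p_{i\alpha}(v_{i\alpha}-u_i)$, we have $\operatorname{Gap}_\Gamma(p)\le|f|/\min p_{i\alpha}$. The claim follows from (C.5).

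*Step 4: proof of (a).* Let $N=\infty$. The functions $f$, $\zeta$ and $b$ are Lipschitz in time, so they tend to $0$ by (C.5) and Lemma D.1. Suppose $s_{n-1}\to0$ and $s_n\to0$. Since $\dot s_n$ is Lipschitz, Lemma D.1 gives $\dot s_n\to0$, and then $s_{n+1}\to0$ by (C.2). By induction, all path biases tend to $0$.

Let $p^*$ be the equilibrium of Lemma D.2. Let $\mathcal S$ be its support, and put $\mu(t)=\sum_{(i,\alpha)\notin\mathcal S}p_{i\alpha}(t)$. By (C.4), $\dot G_{p^*}\le-\gamma_1\mu$ for some $\gamma_1>0$. Thus $\mu$ is integrable and, being Lipschitz, tends to $0$. The bound on $G_{p^*}$ keeps the coordinates in $\mathcal S$ away from $0$.

Consequently, every limit point $z$ of $p(t)$ has support exactly $\mathcal S$. Since $f(z)=0$, we have $v_{i\alpha}(z)=u_i(z)$ on $\mathcal S$. By (C.4), $\dot G_z=O(\mu)$, so $G_z(t)$ converges.

Uniqueness of the limit point now follows by an argument of Opial type [23]. If $z$ and $z'$ are limit points, then $G_z-G_{z'}$ converges, and hence so does
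$$\sum_{(i,\alpha)\in\mathcal S}(z_{i\alpha}-z'_{i\alpha})\log(p_{i\alpha}w_{i\alpha}).$$
Evaluate this along sequences of times on which $p$, and therefore $w$, tends to $z$ and to $z'$. We obtain $\sum_{\mathcal S}(z_{i\alpha}-z'_{i\alpha})(\log z_{i\alpha}-\log z'_{i\alpha})=0$, so $z=z'$. Thus $p(t)$ and $w(t)$ converge to a single profile $z$.

It remains to check the actions outside $\mathcal S$. If $(i,\alpha)\notin\mathcal S$ and $(i,\beta)\in\mathcal S$, the terms involving $b$ cancel in
$$\frac d{dt}\log\frac{p_{i\alpha}w_{i\alpha}}{p_{i\beta}w_{i\beta}}=v_{i\alpha}(p)-v_{i\beta}(p)\ \longrightarrow\ v_{i\alpha}(z)-u_i(z).$$
The logarithm tends to $-\infty$, so this limit cannot be positive. Hence $z$ is a Nash equilibrium of $\Gamma$. ∎

## Appendix D. Auxiliary results

The first lemma collects two standard forms of Barbalat's lemma; see also [21, Lemma D.3].

**Lemma D.1.** *If $\rho\ge0$ is Lipschitz on $[0,\infty)$ and $\int_0^\infty\rho^k<\infty$ for some $k\ge1$, then $\rho\to0$. If a real function $F$ has a finite limit at infinity and $F'$ is Lipschitz, then $F'\to0$.*

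*Proof.* Otherwise there are $\varepsilon>0$ and arbitrarily late intervals of a fixed length on which $\rho\ge\varepsilon$, respectively on which $F'$ has constant sign and $|F'|\ge\varepsilon$. This contradicts the convergence of $\int\rho^k$, respectively of $F$. ∎

The second is the polymatrix form of strict complementarity; the two-player case appears in [21].

**Lemma D.2.** *Every finite zero-sum polymatrix game has an equilibrium $p^*$ such that $v_{i\alpha}(p^*)<u_i(p^*)$ whenever $p^*_{i\alpha}=0$.*

*Proof.* Tucker's theorem [28] states that for every skew-symmetric matrix $K$ there is a vector $\nu\ge0$ with $K\nu\le0$ and $\nu-K\nu>0$ in every coordinate. Apply it to $K_{\sigma\sigma'}=\langle e_\sigma,Me_{\sigma'}\rangle$, where $e_\sigma$ is the mixed profile corresponding to the pure profile $\sigma$. Normalize $\nu$ to a probability vector and put $p^*=\sum_\sigma\nu_\sigma e_\sigma$.

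Then $\langle e_\sigma,Mp^*\rangle\le0$ for all $\sigma$, strictly when $\nu_\sigma=0$. In particular, $p^*$ is an equilibrium. If $p^*_{i\alpha}=0$, choose $\sigma$ with $\sigma_i=\alpha$ and $\sigma_j\in\operatorname{supp}p_j^*$ for $j\ne i$. Then $\nu_\sigma=0$, so $v_{i\alpha}(p^*)-u_i(p^*)=\langle e_\sigma,Mp^*\rangle<0$. ∎
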